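# Hölder Continuity under Arbitrary Closed Target and State Constraints, for Nearly Isotropic Noise of Corank One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the relaxed optimal control of a diffusion in $\mathbb R^d$, $d\ge2$, which must stay in a closed set and end in a closed target. The control selects the one direction in which the noise vanishes. The coefficients are bounded Lipschitz functions of the state and of this direction, and the remaining noise is nearly isotropic for some Lipschitz metric. For bounded Hölder terminal rewards, we prove that the value function is Hölder continuous on the whole closed viability domain. The admissible exponents are small and depend only on $d$, and the estimate does not depend on the constraints. No controllability condition and no regularity of the boundary is needed. For a pure target constraint, when all directions are available, we also prove that the boundary is absorbing. The Dirichlet formulation that Bouchard, Elie and Imbert obtained for smooth boundaries thus holds, for these dynamics, through all singularities. As an application, the heat equation along a compact embedded mean curvature flow satisfies a Hölder estimate whose constants depend only on the dimension.

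**Key words:** Stochastic target problem, state constraints, Hölder regularity, coupling, viscosity solutions, mean curvature flow.

**Mathematical subject classifications:** Primary 93E20, 49L25; secondary 35B65, 53E10.

## 1 Introduction

This paper is concerned with the regularity of value functions of the form

$$V(t,z):=\sup\big\{\mathbb E[f(Z_T)]\ :\ Z_t=z,\ \ Z_T\in G\ \text{ and }\ (s,Z_s)\in\mathcal O\ \text{ for all } s\in[t,T]\ \text{ a.s.}\big\}, \tag{1.1}$$

where $Z$ is a controlled diffusion and $G$, $\mathcal O$ are closed sets. The problem makes sense on the *viability domain* $D$, the set of initial conditions from which the constraints can be met.

For a pure target constraint, Bouchard, Elie and Imbert [3] proposed to solve (1.1) in three steps. One computes $D$ from the geometric dynamic programming principle of Soner and Touzi [19], then the restriction $\mathcal V$ of $V$ to the boundary of $D$, and finally the solution of a Hamilton-Jacobi-Bellman equation in $D$ with Dirichlet datum $\mathcal V$. This requires two facts: $V$ should be continuous up to the boundary, and the boundary should be absorbing.

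The Dirichlet condition is derived in [3, Section 3.3] when the boundary is a $C^{1,2}$ graph. The two closest recent works keep this restriction. Bouchard, Gnecco Heredia, Moreau and Pham [4] treat expectation constraints, for which uniform ellipticity makes the boundary smooth. They also point out that the test-function condition intended for non-smooth boundaries in [3, Theorem 3.1] is void. Bayraktar, Ding and Ekren [1] allow several boundary controls, but still flatten a smooth boundary. The classical theory of state constraints [18, 13, 12, 5] relies on conditions at the boundary, typically a control pointing inwards, and such a control cannot exist on an absorbing boundary.

Smoothness is a real restriction, because $D$ is an unknown of the problem. In the basic example of [6, 20], its boundary moves by mean curvature and develops singularities even when $G$ is smooth.

We remove every assumption on the constraints other than closedness, for dynamics of the form

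$$dZ_s=\mu(Z_s,\nu_s)\,ds+\Gamma(Z_s,\nu_s)(I-\nu_s\nu_s^\top)\,dW_s,\qquad |\nu_s|=1. \tag{1.2}$$

Here $\Gamma$ is invertible and depends only weakly on $\nu$. The noise misses one direction, as it does in [3], where $d$ Brownian motions drive $d+1$ state variables. Our results are the following.

1. The function $V$ is Hölder continuous on $D$, with an estimate independent of $G$ and $\mathcal O$ (Theorem 3.1). The domain may be singular, have several sheets, or have empty interior.
2. For a pure target constraint, if all directions $\nu$ are allowed, the boundary of $D$ is absorbing and $V$ is the unique solution of the Dirichlet problem (Theorem 3.3).
3. Solutions of the heat equation along a compact embedded mean curvature flow stay Hölder continuous for the ambient distance, with no bound on curvature or area (Corollary 4.1).

All three follow from a two-point estimate for viscosity inequalities (Theorem 3.2). It plays for (1.2) the role that the Krylov-Safonov estimate [14] plays for non-degenerate noise, except that it propagates regularity instead of creating it. Continuity of $V$ fails if two directions of noise can be removed.

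The main difficulties are the following.

1. The usual doubling of variables [11], or equivalently the coupling of two trajectories [15], is exactly critical. Neel [17] showed that Brownian motions on two minimal surfaces of $\mathbb R^3$ can be coupled so that their distance is dominated by a time-changed two-dimensional Bessel process. The same holds here, but such a process does not hit zero and gives no modulus of continuity. To get past this threshold, we couple one trajectory with several others at once. We show that the critical configurations lie on circles, and that no such configuration can persist. To our knowledge this argument is new.
2. The function $V$ is a priori only upper-semicontinuous, so the two-point estimate does not apply to it directly. We compare it with a supersolution built from an optimal stopping problem.

Our dynamics are less general than those of [3, 4, 1]. We work with relaxed controls, the exponent is not explicit, and we do not prove uniqueness for a partial differential equation posed on the boundary.

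Section 2 sets up the problem and Section 3 states the main results. Section 4 treats mean curvature flow. Section 5 discusses constraints in probability and the limits of the results. The proofs are in Section 6, and the Appendix recalls the dynamic programming arguments.

**Notations:** We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\langle\cdot,\cdot\rangle$ for the scalar product, and $\langle x\rangle:=(1+|x|^2)^{1/2}$. The unit sphere of $\mathbb R^d$ is $\mathbb S$, and $P_\nu:=I-\nu\nu^\top$ for $\nu\in\mathbb S$. The time sections of $K\subset[0,T]\times\mathbb R^d$ are denoted by $K(t)$. Finally, $\|f\|_\alpha$ is the sum of the supremum norm and the $\alpha$-Hölder seminorm of $f$.

## 2 The optimal control problem under target and state constraints

### 2.1 Problem formulation

Fix $d\ge2$ and $T>0$. For $\varepsilon>0$, consider the following condition.

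**Assumption $(\mathbf A_\varepsilon)$.** *The maps $\mu:\mathbb R^d\times\mathbb S\to\mathbb R^d$ and $\Gamma:\mathbb R^d\times\mathbb S\to\mathbb R^{d\times d}$ are bounded, Lipschitz continuous and even in $\nu$. The matrix $\Gamma$ has a bounded inverse, and*

$$|\Gamma(z,\nu)^{-1}\Gamma(z,\nu')-I|\le\varepsilon|\nu-\nu'|\quad\text{for all } z,\nu,\nu'. \tag{2.1}$$

**Remark 2.1.** No smallness is required of the drift, or of the dependence of $\Gamma$ on $z$. If $\Gamma$ does not depend on $\nu$, then (2.1) holds for every $\varepsilon$.

Set $\sigma(z,\nu):=\Gamma(z,\nu)P_\nu$ and

$$\mathcal L^\nu\varphi:=\partial_t\varphi+\langle\mu(\cdot,\nu),D\varphi\rangle+\tfrac12\mathrm{Tr}\big[\sigma\sigma^\top(\cdot,\nu)D^2\varphi\big].$$

Let $U\subset\mathbb S$ be closed and non-empty, and let $Z$ be the canonical process on $C([0,T];\mathbb R^d)$. We denote by $\mathcal P(t,z)$ the set of laws under which $Z=z$ on $[0,t]$ and

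$$M^\varphi_s:=\varphi(s,Z_s)-\int_t^s\max_{\nu\in U}\mathcal L^\nu\varphi(r,Z_r)\,dr,\qquad t\le s\le T,$$

is a supermartingale for every smooth $\varphi$ with compact support. This is the relaxed formulation of (1.2), see [9]. It contains the laws of all strong and weak solutions.

Let $G\subset\mathbb R^d$ and $\mathcal O\subset[0,T]\times\mathbb R^d$ be closed, and let $f$ be bounded and continuous. A law in $\mathcal P(t,z)$ is *admissible* if it satisfies the constraints in (1.1). The domain $D$ is the set of $(t,z)$ for which an admissible law exists. On $D$, the function $V$ is the supremum of $\mathbb E[f(Z_T)]$ over admissible laws.

### 2.2 Dynamic programming

We use the following standard facts, see the Appendix.

**Proposition 2.1.** *Assume $(\mathbf A_\varepsilon)$ for some $\varepsilon$.*

1. *One has $\mathbb E|Z_s-Z_r|^4\le C|s-r|^2$ under every law of $\mathcal P(t,z)$. The graph of $\mathcal P$ over a compact set is compact. The set $D$ is closed, $V$ is upper-semicontinuous on $D$, and optimal laws exist.*
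2. *Under an admissible law, $(s,Z_s)\in D$ for all $s\ge t$, and $\mathbb E[f(Z_T)]\le\mathbb E[V(\tau,Z_\tau)]$ for every stopping time $\tau$ with values in $[t,T]$.*
3. *On any filtered probability space, let $Z$ be continuous and adapted with $Z_t=z$. Let $\tau$ be a $[t,T]$-valued stopping time such that all the $M^\varphi_{\cdot\wedge\tau}$ are supermartingales. If $(s,Z_s)\in\mathcal O$ on $[t,\tau]$ and $(\tau,Z_\tau)\in D$ a.s., then $(t,z)\in D$ and $V(t,z)\ge\mathbb E[V(\tau,Z_\tau)]$.*

## 3 Regularity of the value function

### 3.1 Formal discussion

Take $\mu=0$ and $\Gamma=I$.

**Two trajectories.** To bound $V(t,x)-V(t,y)$, run an optimal trajectory $X$ from $x$ and an admissible trajectory $Y$ from $y$. If they meet, $Y$ can continue as $X$ does. The constraints may dictate both controls $\nu$ and $\nu'$, so that only the correlation of the two noises is at our disposal.

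This correlation can be chosen to make $\log|X-Y|$ a local supermartingale. The same is not true of $|X-Y|^\alpha$, for any $\alpha>0$. Indeed, let $d=2$, with $\nu$ parallel and $\nu'$ orthogonal to $X-Y$. The drift of $|X-Y|^\alpha$ is then $\frac12\alpha^2|X-Y|^{\alpha-2}$, whatever the correlation.

**Several trajectories.** A single control $\nu'$ at $y$ has to serve for all the points $x$ with which $y$ is compared. As $\alpha\to0$, the points $x$ that nearly realize the Hölder constant together with a given $y$ lie on a circle or a line through $y$. In a critical position, independent noise can be added at no cost, and this produces more such points. Once there are four, no choice of the controls keeps them on a circle through $y$. This contradiction gives the estimate for small $\alpha$.

### 3.2 Main results

There is a constant $\varepsilon_d\in(0,1/4]$, depending only on $d$, for which the following statements hold.

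**Theorem 3.1 (Hölder continuity on the closed domain).** *Assume $(\mathbf A_{\varepsilon_d})$ and let $\alpha\in(0,\varepsilon_d]$. There is $C=C(\alpha,T,\mu,\Gamma)$ such that, for all closed sets $U$, $G$, $\mathcal O$ and all $f$ with $\|f\|_\alpha<\infty$,*

$$|V(t,z)-V(t',z')|\le C\|f\|_\alpha\big(|z-z'|+|t-t'|^{1/2}\big)^\alpha\quad\text{for all }(t,z),(t',z')\in D.$$

By a *subsolution* we mean a bounded upper-semicontinuous function $u$ on $(0,T]\times\mathbb R^d$ such that $\max_{\nu\in\mathbb S}\mathcal L^\nu\varphi\ge0$ at every local maximum of $u-\varphi$ in $(0,T)\times\mathbb R^d$, for smooth $\varphi$.

**Theorem 3.2 (Two-point estimate).** *Assume $(\mathbf A_{\varepsilon_d})$, and let $\alpha\in(0,\varepsilon_d]$ and $T_0>0$. There is $C=C(\alpha,T_0,\mu,\Gamma)$ with the following property. Let $T\le T_0$, and let $u$ and $-v$ be subsolutions such that*

$$-M\le u\le v\le M\qquad\text{and}\qquad u(T,x)-v(T,y)\le M|x-y|^\alpha\ \text{ for all } x,y.$$

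*Then $u(t,x)-v(t,y)\le CM|x-y|^\alpha$ for all $t\in(0,T]$ and all $x,y\in\mathbb R^d$.*

**Remark 3.1.** The controls in the inequalities for $u$ and $-v$ are unrelated. For $\mu=0$ and $\Gamma=I$, these inequalities involve the two extremal truncated Laplacians of order $d-1$, see [2]. For indicator functions, Theorem 3.2 is a form of the avoidance principle for mean curvature flow [10]. The terminal condition is needed, since in this case every bounded continuous function of $z_1$ alone satisfies both inequalities.

### 3.3 Dirichlet boundary condition without smoothness

Let $\partial D$ and $\mathrm{int}(D)$ be the boundary and the interior of $D$ relative to $[0,T]\times\mathbb R^d$.

**Theorem 3.3.** *Assume $(\mathbf A_{\varepsilon_d})$, $U=\mathbb S$ and $\mathcal O=[0,T]\times\mathbb R^d$. Let $G$ be any closed set, and let $\|f\|_\alpha<\infty$ for some $\alpha\in(0,\varepsilon_d]$.*

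1. *If $(t,z)\in\partial D$, then, under every admissible law, $(s,Z_s)\in\partial D$ for all $s\in[t,T]$ and $Z_T\in\partial G$. Hence $V$ coincides on $\partial D$ with*
$$\mathcal V(t,z):=\sup\big\{\mathbb E^{\mathbb P}[f(Z_T)]\ :\ \mathbb P\in\mathcal P(t,z),\ (s,Z_s)\in\partial D\ \text{ for all } s\in[t,T]\ \ \mathbb P\text{-a.s.}\big\}.$$
2. *$V$ is the unique bounded continuous function on $D$ which solves*
$$-\max_{\nu\in\mathbb S}\mathcal L^\nu V=0\quad\text{in }\ \mathrm{int}(D)\cap\{0<t<T\}$$
*in the viscosity sense and satisfies, pointwise, $V=\mathcal V$ on $\partial D$ and $V(T,\cdot)=f$ on $G$.*

In particular, $\mathcal V$ is Hölder continuous and depends on $f$ only through its restriction to $\partial G$.

## 4 Example of application: mean curvature flow

Let $\mu=0$, $\Gamma=\sqrt2\,I$ and $U=\mathbb S$, with no state constraint. Then $D(T-s)$ is the level set flow of $G$ by mean curvature at time $s$, see [6, 20]. Where the boundary is smooth, the equation for $\mathcal V$ in [3, Section 3.3] is the heat equation on the moving hypersurface. Theorems 3.1 and 3.3 show that $\mathcal V$ stays Hölder continuous through all singularities, in every dimension, whether or not the flow fattens.

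For smooth flows we obtain the following a priori estimate.

**Corollary 4.1.** *Let $(N_s)_{0\le s<S}$ be a smooth mean curvature flow of compact embedded hypersurfaces without boundary in $\mathbb R^d$. Let $h$ be a smooth solution of $\partial_sh=\Delta_{N_s}h$, where $\partial_s$ follows the normal motion. Let $\alpha\in(0,\varepsilon_d]$. If $|h(0,x)-h(0,y)|\le H|x-y|^\alpha$ on $N_0$, then*

$$|h(s,x)-h(s,y)|\le C(d,\alpha)\,H\,|x-y|^\alpha\quad\text{for all } s<S\text{ and } x,y\in N_s.$$

**Proof.** Fix $T<S$, set $t=T-s$, and let $m$ be the maximum of $|h|$ over $s\le T$. Define $u=v=h$ on the space-time track of the flow, and $u=-m$, $v=m$ elsewhere. If $\nu$ is the unit normal, then $\mathcal L^\nu\varphi=-(\partial_s-\Delta_{N_s})\varphi$ on the track, for every smooth ambient function $\varphi$. Hence $u$ and $-v$ are subsolutions.

Rescale space by $1/\lambda$ and time by $1/\lambda^2$, with $\lambda^2\ge T$. Theorem 3.2 with $T_0=1$ bounds the Hölder seminorm of $h(s,\cdot)$ by $C(H+m\lambda^{-\alpha})$ for $s<T$. Let $\lambda\to\infty$ and $T\to S$. $\square$

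The distance here is the ambient one, so the estimate also compares values on different sheets of $N_s$. For the related question of Brownian motion started at the singular time of a convex flow, see [7].

## 5 Extensions and limits

### 5.1 Constraints in probability

Take $\mathcal O=[0,T]\times\mathbb R^d$. For $(t,z)\in D$, set

$$V_p(t,z):=\sup\big\{\mathbb E^{\mathbb P}[f(Z_T)]:\ \mathbb P\in\mathcal P(t,z),\ \mathbb P[Z_T\in G]\ge p\big\},$$

$$V^\lambda(t,z):=\sup_{\mathbb P\in\mathcal P(t,z)}\mathbb E^{\mathbb P}\big[f(Z_T)-\lambda\,(1\wedge\mathrm{dist}(Z_T,G))\big].$$

The behavior at $p=1$ is left open in [3, Remark 5.2]. In our setting it is as follows.

**Corollary 5.1.** *Under the assumptions of Theorem 3.1, $V_p\to V$ as $p\uparrow1$ and $V^\lambda\to V$ as $\lambda\uparrow\infty$, uniformly on compact subsets of $D$, boundary included.*

**Proof.** By compactness, both families are upper-semicontinuous and have optimal laws. They are monotone and dominate $V$. Every limit point of optimal laws is admissible, so they decrease to $V$. Since $V$ is continuous, Dini's argument gives uniform convergence. $\square$

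### 5.2 Two missing directions

Theorem 3.1 is false for noise of corank two, even in the isotropic case. Let $d\ge3$ and $\mu=0$, and let the volatility be any orthogonal projection of rank $d-2$. In $\mathbb R^3$, let $F$ be the union of the first two coordinate axes and of the lines $\mathbb R\times\{0\}\times\{1/k\}$, $k\ge1$. Take $G=F\times\mathbb R^{d-3}$, $\mathcal O=[0,T]\times G$ and $f(z)=1\wedge z_2^2$.

Then $D=\mathcal O$. A trajectory started from $(0,0,1/k,0,\dots,0)$ stays in its connected component of $G$, so its reward is zero. On the other hand, $V(0,0)>0$. Thus $V$ is discontinuous.

We do not know whether the smallness condition (2.1) can be dropped.

## 6 Proof of the main results

We use freely that the subsolution inequality also holds at maxima relative to $\{t\ge t_0\}$, for $0<t_0<T$. This follows by adding $j((t_0-t)^+)^3$ to the test function and letting $j\to\infty$.

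### 6.1 A coupling of two projections

If $Y$ has noise $P_{\nu'}dW$, we shall give $X$ the noise $(P_{\nu'}+A)dW+B\,dW'$, where $W'$ is an independent scalar Brownian motion. With $e$ the direction of $X-Y$, the drift of $\log|X-Y|$ is then $-g/(2|X-Y|^2)$, for the quantity $g$ below. The existence of a coupling with $g\ge0$ is the analogue of the result of [17] quoted above. We also need to describe the case of equality.

**Lemma 6.1.** *Let $\nu,\nu',e\in\mathbb S$ with $\langle\nu,\nu'\rangle\ge0$, and set $Q:=I-2ee^\top$. One can choose $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^d$ satisfying*

$$A\nu'=0,\qquad(P_{\nu'}+A)(P_{\nu'}+A)^\top+BB^\top=P_\nu, \tag{6.1}$$

*in such a way that $a:=(|A|^2+|B|^2)^{1/2}$ and $g:=-\mathrm{Tr}[Q(AA^\top+BB^\top)]$ have the following properties.*

*(i) $g\ge0$, $a\le C$ and $|\nu-\nu'|\le Ca$, with $C=C(d)$.*

*(ii) Along any sequence of triples $(\nu,\nu',e)$ with $a>0$ and $g/a^2\to0$,*

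$$\liminf\frac{|B|}{a}>0,\qquad\frac{QB}{|B|}-\nu'\to0,\qquad\liminf\frac{|\mathrm{Tr}[QA]|}{a}>0,\qquad\mathrm{Tr}[QA]-\big(1-2\langle e,\nu'\rangle^2\big)\to0.$$

**Proof.** Set $m:=Q\nu'$ and $\kappa:=\langle\nu,m\rangle$. Choose a unit vector $\tau_0\perp m$ with $\nu=\kappa m+\sqrt{1-\kappa^2}\,\tau_0$, and set $\tau:=\sqrt{1-\kappa^2}\,m-\kappa\tau_0$. Let $\Pi$ be the orthogonal projection on $\{m,\tau_0\}^\perp$, so that $P_\nu=\Pi+\tau\tau^\top$. For $\lambda\in[0,1]$, the pair

$$A:=\big(\Pi+(1-2\lambda)\tau\tau_0^\top\big)Q-P_{\nu'},\qquad B:=2\sqrt{\lambda(1-\lambda)}\,\tau$$

satisfies (6.1), and $a\le C$. We have $\langle\tau,\tau_0\rangle=-\kappa$ and $\mathrm{Tr}[QP_{\nu'}]=d-3+2\langle e,\nu'\rangle^2$. Moreover, (6.1) gives $AA^\top+BB^\top=P_\nu-P_{\nu'}-A-A^\top$. Therefore

$$\mathrm{Tr}[QA]=1-2\langle e,\nu'\rangle^2+(2\lambda-1)\kappa=\tfrac12g+\langle e,\nu\rangle^2-\langle e,\nu'\rangle^2. \tag{6.2}$$

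Write $\nu=ce_1+se_2$ and $\nu'=ce_1-se_2$, with $e_1,e_2$ orthonormal, $c\ge s\ge0$ and $c^2+s^2=1$. Set

$$\chi:=1-2\langle e,e_1\rangle^2,\qquad q:=1-\langle e,e_1\rangle^2-\langle e,e_2\rangle^2\ge0.$$

Then $\kappa=\chi-2s^2q$ and $1-\langle e,\nu\rangle^2-\langle e,\nu'\rangle^2=(1-2s^2)\chi+2s^2q$. Substituting in (6.2) gives

$$g=4\chi(\lambda-s^2)+8(1-\lambda)s^2q,\qquad\mathrm{Tr}[QA]=\tfrac12g+4cs\langle e,e_1\rangle\langle e,e_2\rangle. \tag{6.3}$$

*Case 1: $\chi>1/2$.* Take $\lambda=1$. Then $g=4\chi c^2\ge1$, and $a^2\ge g$. Thus (i) holds and $g/a^2$ is bounded away from zero.

*Case 2: $\chi\le1/2$.* Take $\lambda=s^2(1+\chi/2)$, so that $s^2/2\le\lambda\le5s^2/4\le5/8$. Then

$$g\ge2s^2(\chi^2+q),\qquad s^2/2\le|B|^2\le5s^2. \tag{6.4}$$

We claim that $a\le Cs$. We may assume $s\le1/8$. As $|\langle e,e_1\rangle|\ge1/2$, we then have $|\langle e,\nu'\rangle|\ge1/3$. Let $R$ be the reflection in the hyperplane orthogonal to $\nu-m=2(se_2+\langle e,\nu'\rangle e)$. It satisfies $|R-Q|\le Cs$, fixes the range of $\Pi$, and maps $\tau_0$ to $\tau$. Hence $A=(RQ-I)P_{\nu'}-2\lambda\tau\tau_0^\top Q$, which proves the claim. So $a$, $|B|$ and $s=|\nu-\nu'|/2$ are comparable, and (i) holds.

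A sequence as in (ii) is eventually in Case 2, and (6.4) gives $\chi\to0$ and $q\to0$. Hence $\kappa\to0$, $\tau-m\to0$, and $\langle e,e_i\rangle^2\to1/2$ for $i=1,2$. The four assertions now follow from (6.2)–(6.4). $\square$

### 6.2 The contact sets

We prove Theorem 3.2 by contradiction. If it fails, then for each integer $k\ge4$ there are coefficients satisfying $(\mathbf A_{1/k})$, an exponent $\alpha\le1/k$ and a horizon $T_0$ for which no constant $C$ works. We mostly omit the index $k$.

By mollifying $\Gamma(\cdot,\nu_0)$ for a fixed $\nu_0$, we obtain a smooth matrix field $\Sigma$ such that $\Sigma$, $\Sigma^{-1}$ and their derivatives are bounded, and

$$|\Sigma(z)^{-1}\Gamma(z,\nu)-I|\le\frac Ck,\qquad\big|\Sigma(z)^{-1}(\Gamma(z,\nu)-\Gamma(z,\nu'))\big|\le\frac Ck|\nu-\nu'|. \tag{6.5}$$

In Sections 6.2–6.4, the constants $C$ do not depend on $k$. We fix $C_k\ge1$, depending only on the $k$-th coefficients and on $\Sigma$, large enough for the finitely many bounds in which it appears. Set $\Lambda:=k^2C_k^2$.

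For $u,v$ as in the theorem, with $M=1$, consider

$$L:=\sup_{t,\ x\ne y}\ e^{-\Lambda(T-t)}\,\frac{u(t,x)-v(t,y)}{|\Sigma(y)^{-1}(x-y)|^\alpha}.$$

By assumption, $L$ can be made arbitrarily large. It can also be kept finite. Indeed, $\psi_0:=1/t+e^{C_k(T-t)}\langle x\rangle$ satisfies $\mathcal L^\nu\psi_0\le0$ for all $\nu$. Thus $u^\theta:=\max(u-\theta\psi_0,-1)$ is a subsolution, which increases to $u$ as $\theta\downarrow0$. It equals $-1$ outside a compact subset of $(0,T]\times\mathbb R^d$. By semicontinuity, $u^\theta(t,x)\le v(t,y)$ whenever $|x-y|$ is small enough.

Choose $(t_0,x_0,y_0)$ at which the quotient exceeds $L(1-\alpha/k)$, and set $r:=|\Sigma(y_0)^{-1}(x_0-y_0)|$. Note that $Lr^\alpha\le4$, so $r$ is small when $L$ is large. Define

$$(\tilde u,\tilde v):=\frac{e^{-\Lambda(T-t)}}{\alpha Lr^\alpha}(u,v),\qquad\zeta(x,y):=\frac{\Sigma(y)^{-1}(x-y)}r,$$

$$S_k(t,x,y):=\frac{|\zeta(x,y)|^\alpha}\alpha-\tilde u(t,x)+\tilde v(t,y).$$

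For each $k$, we take $L$ so large that

$$C_kr\le\frac1k,\qquad\Lambda r^2\sup(|\tilde u|+|\tilde v|)\le\frac1k,\qquad S_k(T,x,y)\ge\frac{|\zeta(x,y)|^\alpha}{2\alpha}. \tag{6.6}$$

By construction, $S_k\ge0$ and $S_k(t_0,x_0,y_0)\le1/k$. For $w=\tilde u$ or $w=-\tilde v$, we have

$$\max_{\nu\in\mathbb S}\mathcal L^\nu\varphi\ge\Lambda w\quad\text{at local maxima of } w-\varphi\text{ with } t<T. \tag{6.7}$$

For $N\ge1$, we define the *contact set* $\mathcal C_N\subset(\mathbb R^d\setminus\{0\})^N$ as follows. A tuple $(\zeta_1,\dots,\zeta_N)$ belongs to it if, along a subsequence, there are points $t_k$, $y_k$, $x_{1,k},\dots,x_{N,k}$ such that

$$\zeta(x_{j,k},y_k)\to\zeta_j\quad\text{and}\quad S_k(t_k,x_{j,k},y_k)\to0\qquad\text{for all } j.$$

The points $t_k$ and $y_k$ are common to all $j$. The set $\mathcal C_1$ is non-empty, and the family $(\mathcal C_N)$ is stable under repeating or deleting entries. We write

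$$\xi_j:=\zeta_j/|\zeta_j|^2.$$

### 6.3 First order condition

In the language of optimal transport [16], the next lemma says that contact points lie on a $c$-segment for the cost $\log|x-y|$.

**Lemma 6.2.** *If $(\zeta_1,\zeta_2,\zeta_3)\in\mathcal C_3$, then $\xi_1,\xi_2,\xi_3$ are collinear.*

**Proof.** **1.** Take points as in the definition of $\mathcal C_3$. We use the coordinates $(t,x)\mapsto(t_k+r^2t,\ y_k+r\Sigma(y_k)x)$, and call $\hat T$ the new terminal time. In these coordinates $t_k=0$, $y_k=0$ and $x_{j,k}\to\zeta_j$.

Let $\varphi$ have a bounded Hessian. By (6.5) and (6.6), the rescaled generator applied to $\varphi$ differs from

$$\mathcal L_0^\nu\varphi:=\partial_t\varphi+\tfrac12\mathrm{Tr}[P_\nu D^2\varphi]$$

by at most $C(1+|x|^2)/k$. The rescaled right-hand side of (6.7) is at least $-1/k$.

The function $\varpi(t,x):=(2-t)|x|^2-3dt$ satisfies $\mathcal L^\nu_0\varpi\le-(1+|x|^2)$ for $0\le t\le1$. Fix $h\in(0,1]$ and $C_1\ge1$. Let $\psi$ be smooth on $[0,h]\times\mathbb R^d$, with bounded derivatives and $\mathcal L_0^\nu\psi\ge0$ for all $\nu$. Set $t_1:=h\wedge\hat T$.

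Let $w\in\{\tilde u,-\tilde v\}$ and let $x^0$ stay in a bounded set. For large $k$, (6.7) shows that the maximum of $w+\psi-C_1\varpi(t,x-x^0)$ over $[0,t_1]\times\mathbb R^d$ is attained at time $t_1$. Hence there is $x'$ such that

$$w(t_1,x')\ge w(0,x^0)+\psi(0,x^0)-\psi(t_1,x')+C_1|x'-x^0|^2-3dC_1h. \tag{6.8}$$

**2.** Near $(\zeta_j,0)$, the function $(|\zeta(x,y)|^\alpha-1)/\alpha$ converges uniformly to $\log|x-y|$. It is everywhere at most $|\zeta(x,y)|\le(1+|y|)|x-y|$. We can therefore choose $C_1$, depending only on the $\zeta_j$, such that, uniformly in $(x,y)$,

$$\frac{|\zeta(x,y)|^\alpha}\alpha\le\frac{|\zeta(x_{j,k},0)|^\alpha}\alpha+\langle\xi_j,x-x_{j,k}-y\rangle+(C_1-1)\big(|x-x_{j,k}|^2+|y|^2\big)+o(1).$$

Apply (6.8) to $\tilde u$, with $x^0=x_{j,k}$ and $\psi=-\langle\xi_j,x\rangle$, to get points $x_j'$. Apply it to $-\tilde v$, with $x^0=0$ and a function $\psi$ to be chosen, to get a point $y'$. Adding the inequalities gives, for each $j$,

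$$S_k(t_1,x_j',y')+|x_j'-x_{j,k}|^2+|y'|^2\le\psi(t_1,y')-\psi(0,0)-\langle\xi_j,y'\rangle+6dC_1h+o(1). \tag{6.9}$$

First take $\psi=\langle\xi_1,y\rangle$ and $j=1$. If $h$ is small, then $S_k(t_1,x_1',y')$ is bounded and $\zeta(x_1',y')$ stays away from zero. By (6.6), $t_1\ne\hat T$ for large $k$. Thus $t_1=h$.

**3.** Suppose that the $\xi_j$ are not collinear. Their triangle contains a disc, with center $\bar\xi$ and radius $\theta>0$. Let $\Pi$ be the orthogonal projection on the two-dimensional vector space parallel to it. Then

$$\max_j\langle\xi_j,y\rangle\ge\langle\bar\xi,y\rangle+\theta|\Pi y|.$$

Set $\gamma(t,y):=(2-t)^{-1/2}\exp\big(-|\Pi y|^2/(4-2t)\big)$. Since $\mathrm{Tr}[P_\nu\Pi]\ge1$,

$$\mathcal L_0^\nu\gamma=\gamma\left(\frac{1-\mathrm{Tr}[P_\nu\Pi]}{2(2-t)}-\frac{|\Pi y|^2-|P_\nu\Pi y|^2}{2(2-t)^2}\right)\le0.$$

We may thus take $\psi(t,y):=\langle\bar\xi,y\rangle-\theta\sqrt h\,\gamma(t/h,y/\sqrt h)$. From $e^{-\rho^2/2}\ge1-\rho$ for $\rho\ge0$, we get

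$$\psi(h,y)-\psi(0,0)\le\max_j\langle\xi_j,y\rangle-\theta(1-2^{-1/2})\sqrt h.$$

In (6.9), choose $j$ maximizing $\langle\xi_j,y'\rangle$ and let $k\to\infty$. Since $S_k\ge0$, we obtain $\theta(1-2^{-1/2})\sqrt h\le6dC_1h$. This is false for small $h$. $\square$

### 6.4 Second order condition

Given matrices $A_1,\dots,A_N$ and vectors $B_1,\dots,B_N$, let $\mathcal W$ be the following family of $d+N$ vectors of $(\mathbb R^d)^N$:

- the vectors $(A_1b,\dots,A_Nb)$, for $b$ in the canonical basis of $\mathbb R^d$;
- the vectors $(0,\dots,B_j,\dots,0)$, with $B_j$ in position $j$.

For a smooth function $\beta$, set $\mathcal D\beta:=\frac12\sum_{w\in\mathcal W}D^2\beta[w,w]$. Let $Q_j:=I-2\zeta_j\zeta_j^\top/|\zeta_j|^2$.

**Lemma 6.3.** *Let $\beta$ be smooth near $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_N)\in\mathcal C_N$, and suppose that its restriction to $\mathcal C_N$ has a local maximum at $\boldsymbol\zeta$. Then there are $\nu'\in\mathbb S$, $\bar a\ge0$ and $(A_j,B_j)_{j\le N}$, with $A_j\nu'=0$, such that:*

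*(a) $\mathcal D\beta(\boldsymbol\zeta)\le0$;*

*(b) the set $J:=\{j:(A_j,B_j)\ne0\}$ is non-empty;*

*(c) for $j\in J$, the vector $Q_jB_j$ is a non-zero multiple of $\nu'$, and*

$$\mathrm{Tr}[Q_jA_j]\ne0,\qquad\bar a\,\mathrm{Tr}[Q_jA_j]=1-2\langle\zeta_j,\nu'\rangle^2/|\zeta_j|^2.$$

**Proof.** **1.** After subtracting a quartic term from $\beta$, we may assume that the maximum is strict on $\mathcal C_N\cap\mathbb B$, where $\mathbb B\subset(\mathbb R^d\setminus\{0\})^N$ is a closed ball centered at $\boldsymbol\zeta$. Take points as in the definition of $\mathcal C_N$, and set

$$\delta_k:=\Big(\frac1k+\sum_jS_k(t_k,x_{j,k},y_k)\Big)^{1/2}.$$

Choose $\theta_k>0$ such that $\theta_k(\langle y_k\rangle+1/t_k)\le1/k$ and $\theta_kC_k\le1$. We maximize

$$\delta_k\,\beta\big((\zeta(x_j,y))_j\big)-\sum_jS_k(t,x_j,y)-\theta_k\big(\langle y\rangle+1/t\big)$$

over $t\in(0,T]$, $y\in\mathbb R^d$ and $(\zeta(x_j,y))_j\in\mathbb B$. The maximum is attained, and it is at least $\delta_k(\beta(\boldsymbol\zeta)-o(1))$. At maximizers we thus have $\sum_jS_k\le C\delta_k\to0$.

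It follows that every limit point of $(\zeta(x_j,y))_j$ lies in $\mathcal C_N\cap\mathbb B$ and gives $\beta$ a value at least $\beta(\boldsymbol\zeta)$. So it equals $\boldsymbol\zeta$. For large $k$, the constraint $\mathbb B$ is therefore not binding, $t<T$ by (6.6), and $\tilde u(t,x_j)-\tilde v(t,y)\ge1$.

**2.** Set $F(\boldsymbol\eta):=\sum_j|\eta_j|^\alpha/\alpha-\delta_k\beta(\boldsymbol\eta)$. The maximized function is $\sum_j\tilde u(t,x_j)-N\tilde v(t,y)-\Phi$, where

$$\Phi:=F\big((\zeta(x_j,y))_j\big)+\theta_k\big(\langle y\rangle+1/t\big).$$

We apply the parabolic theorem of sums [8, Theorem 8.3], with time reversed, to these $N+1$ functions. Its condition on time derivatives follows from (6.7). For any $\iota>0$, it gives limiting superjets whose gradients are the partial gradients of $\Phi$, whose time components add up to $\partial_t\Phi$, and whose block diagonal matrix of Hessians is at most $D^2\Phi+\iota I$. Let $\nu_1,\dots,\nu_N$ and $\nu'$ be controls realizing (6.7) for these jets. By evenness, we may assume $\langle\nu_j,\nu'\rangle\ge0$.

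Let $A_j,B_j,a_j,g_j$ be given by Lemma 6.1 for $\nu_j$, $\nu'$ and the direction of $\zeta(x_j,y)$. Set $a^2:=\sum_ja_j^2$. Let $\mathcal A$ be the space-time generator, with frozen coefficients, of

$$dY=\mu(y,\nu')dt+\Gamma(y,\nu')P_{\nu'}dW,$$

$$dX_j=\mu(x_j,\nu_j)dt+\Gamma(x_j,\nu_j)\big((P_{\nu'}+A_j)dW+B_j\,dW^j\big),$$

where $W,W^1,\dots,W^N$ are independent. By (6.1), each $X_j$ has covariance $\sigma\sigma^\top(x_j,\nu_j)$. Take the trace of the matrix inequality against the joint covariance, and add the $N+1$ inequalities (6.7). For small $\iota$, this gives $\mathcal A\Phi\ge\Lambda-1$. The term in $\theta_k$ contributes at most $1$ to $\mathcal A\Phi$.

**3.** We compute the remaining contribution by Itô's formula. By (6.5) and the bound $|\nu_j-\nu'|\le Ca_j$, the volatility of $\Sigma(Y)^{-1}(X_j-Y)$ with respect to $(W,W^j)$ is

$$(A_j,B_j)+O\big(a_j/k+C_kr\big).$$

Its drift, including the covariation of $\Sigma(Y)^{-1}$ with $X_j-Y$, is $O(C_k(a_j+r))$. The first two derivatives of $F$ are bounded on $\mathbb B$, uniformly in $k$. Using $C_kra\le a^2/k+kC_k^2r^2$, we obtain

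$$\Lambda-2\le r^{-2}\big(\mathcal DF+Ca^2/k\big)+CkC_k^2.$$

Since $\Lambda=k^2C_k^2$, we have $\mathcal DF+Ca^2/k>0$ for large $k$. In particular $a>0$.

The Hessian of $|\eta|^\alpha/\alpha$ is $(I-2\eta\eta^\top/|\eta|^2)/|\eta|^2+O(\alpha)$, and $\alpha\le1/k$. Hence

$$\sum_j\frac{g_j}{2|\zeta(x_j,y)|^2}+\delta_k\,\mathcal D\beta\le\frac Ck\,a^2.$$

Now $g_j\ge0$, $|\mathcal D\beta|\le Ca^2$ and $k^{-1/2}\le\delta_k\to0$. Therefore $g_j/a^2\to0$ for all $j$, and $\limsup\mathcal D\beta/a^2\le0$.

Pass to a subsequence along which $\nu'$, $a$ and $(A_j,B_j)/a$ converge, and denote the limits by $\nu'$, $\bar a$ and $(A_j,B_j)$. Then (a) and (b) hold. For $j\in J$, the ratio $a_j/a$ has a positive limit, so $g_j/a_j^2\to0$. Lemma 6.1 (ii) gives (c). $\square$

### 6.5 Conclusion of the proof of Theorem 3.2

**1. Some contact tuple has four distinct entries.** Otherwise, let $N\le3$ be the largest number of distinct entries in a contact tuple, and let $\boldsymbol\zeta\in\mathcal C_N$ have distinct entries. By the choice of $N$, the function

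$$\beta(\boldsymbol\eta):=\sum_{j\le N}|\eta_j-\eta_{N+j}|^2$$

vanishes on $\mathcal C_{2N}$ near $(\boldsymbol\zeta,\boldsymbol\zeta)$. Lemma 6.3 applies at this point. But $\mathcal D\beta\ge\sum_{j\le2N}|B_j|^2>0$ by (b) and (c), which contradicts (a).

**2. No contact tuple has four distinct entries.** Suppose that $\boldsymbol\zeta\in\mathcal C_4$ has distinct entries. By Lemma 6.2, $\xi_j=\xi_0+s_j\ell$ for some $\ell\in\mathbb S$, some $\xi_0\perp\ell$ and distinct numbers $s_j$. By the same lemma, the function

$$\beta:=\sum_{i<j<l}\big|(\xi_j-\xi_i)\wedge(\xi_l-\xi_i)\big|^2$$

vanishes on $\mathcal C_4$. So Lemma 6.3 applies.

As $\beta$ is a sum of squares of maps vanishing at $\boldsymbol\zeta$, property (a) says that their differentials vanish on each $w\in\mathcal W$. The differential of $\zeta_j\mapsto\xi_j$ is $Q_j/|\zeta_j|^2$. Hence, for each $w\in\mathcal W$,

$$j\longmapsto P_\ell\,Q_jw_j/|\zeta_j|^2\quad\text{is an affine function of } s_j. \tag{6.10}$$

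Take first $w=(0,\dots,B_j,\dots,0)$ with $j\in J$. The affine function has three zeros, so $P_\ell Q_jB_j=0$. By (c), $\ell=\pm\nu'$.

Now take the vectors $(A_1b,\dots,A_4b)$ in (6.10), and compute the trace. Since $A_jP_{\nu'}=A_j$, there is an affine function $\phi:\mathbb R\to\mathbb R$ such that

$$\phi(s_j)=\mathrm{Tr}[Q_jA_j]/|\zeta_j|^2,\qquad j=1,\dots,4.$$

By (c), $\phi(s_j)\ne0$ exactly when $j\in J$. So $\phi$ is not identically zero, and $J$ has at least three elements. For $j\in J$, property (c) also gives

$$\bar a\,\phi(s_j)=|\xi_j|^2-2\langle\xi_j,\nu'\rangle^2=|\xi_0|^2-s_j^2.$$

An affine function cannot agree with $s\mapsto|\xi_0|^2-s^2$ at three distinct points.

Steps 1 and 2 contradict each other, and Theorem 3.2 is proved. $\square$

### 6.6 Hölder continuity of the value function

We now prove Theorem 3.1. The problem can be extended to the time interval $[-1,T]$, with no constraint before time $0$. We may therefore assume that all initial times below are positive.

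**1. A subsolution.** Let $M:=\|f\|_\alpha$. Set $u:=V$ on $D$ and $u:=-M$ elsewhere. This function is upper-semicontinuous, and locally constant outside $D$.

Suppose that $u-\varphi$ has a local maximum, equal to zero, at $(t,z)\in D$ with $t<T$, and that $\max_\nu\mathcal L^\nu\varphi<0$ near this point. Take an optimal law, and let $\tau$ be the exit time from a small cylinder. Proposition 2.1 gives

$$V(t,z)\le\mathbb E[V(\tau,Z_\tau)]\le\mathbb E[\varphi(\tau,Z_\tau)]<\varphi(t,z),$$

a contradiction. Hence $u$ is a subsolution. The same proof works if $-M$ is replaced by any lower bound of $f$.

**2. A function $v$ above $u$.** Fix $(t_0,y_0)\in D$ and an admissible law $\mathbb P$ from this point. Let $h$ be continuous, with $u\le h\le M$. Let $R$ be the càdlàg Snell envelope of $(h(s,Z_s))_{t_0\le s\le T}$ in the usual augmentation of the filtration. It is a supermartingale, with

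$$h(s,Z_s)\le R_s\le M,\qquad\mathbb E[R_{t_0}]=\sup_\tau\mathbb E[h(\tau,Z_\tau)].$$

Let $\mathcal S$ be the closure of the set of $(s,y,\rho)$ such that $s\ge t_0$ and $(y,\rho)$ is in the support of the law of $(Z_s,R_s)$. Define

$$v(s,y):=\min\big(\{\rho:(s,y,\rho)\in\mathcal S\}\cup\{M\}\big).$$

Then $v$ is lower-semicontinuous, $v\ge h\ge u$, $v=M$ outside $D$, and $v(t_0,y_0)\le\mathbb E[R_{t_0}]$. By right-continuity, $v(s,Z_s)\le R_s$ for all $s\ge t_0$, a.s.

Let us check that $-v$ is a subsolution. Suppose that $v-\varphi$ has a strict local minimum, equal to zero, at $(s,y)$ with $s<T$, and that $\min_\nu\mathcal L^\nu\varphi>0$ near this point. If $v(s,y)=M$, then $\varphi$ has a local maximum at $(s,y)$, which is impossible.

Otherwise $(s,y,v(s,y))\in\mathcal S$. So there are times $s_n\to s$ at which $(Z_{s_n},R_{s_n})$ is within $1/n$ of $(y,v(s,y))$ with positive probability. Conditionally on this event, $R-\varphi(\cdot,Z)$ is a supermartingale from $s_n$ until the exit from a fixed small cylinder. Its initial value is $o(1)$, while its final value is bounded below by a positive constant. This is again impossible.

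**3. Conclusion.** We have $u(T,\cdot)=f\le v(T,\cdot)$ on $D(T)$, while $u(T,\cdot)=-M$ and $v(T,\cdot)=M$ elsewhere. Theorem 3.2 therefore applies, and for $(t_0,x)\in D$ it gives

$$V(t_0,x)\le\sup_\tau\mathbb E[h(\tau,Z_\tau)]+CM|x-y_0|^\alpha. \tag{6.11}$$

Take continuous functions $h_n\downarrow u$, bounded by $M$, and $1/n$-optimal stopping times $\tau_n$. Along a subsequence, the law of $(Z,\tau_n)$ converges to a law $\mathbb Q$ with first marginal $\mathbb P$. The process $(s\wedge\tau,Z_{s\wedge\tau})_s$ is a continuous functional of $(Z,\tau)$. Hence the $M^\varphi_{\cdot\wedge\tau}$ are $\mathbb Q$-supermartingales for the right-continuous filtration it generates.

For each $l$, we have $\limsup_n\mathbb E[h_n(\tau_n,Z_{\tau_n})]\le\mathbb E^{\mathbb Q}[h_l(\tau,Z_\tau)]$. As $l\to\infty$, the right-hand side decreases to $\mathbb E^{\mathbb Q}[V(\tau,Z_\tau)]$, which is at most $V(t_0,y_0)$ by Proposition 2.1. Thus (6.11) yields

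$$V(t_0,x)-V(t_0,y_0)\le CM|x-y_0|^\alpha.$$

Finally, let $t<t'$. Under an optimal law from $(t,z)$, Proposition 2.1 gives $V(t,z)=\mathbb E[V(t',Z_{t'})]$. The estimate in time follows from the estimate in space and the moment bound. $\square$

### 6.7 The boundary condition

We now prove Theorem 3.3, again assuming that initial times are positive. For $\rho\ge0$, let $D_\rho$ be the viability domain of the target $G_\rho:=\{\mathrm{dist}(\cdot,G)\le\rho\}$. Let $K_\rho$ be the closure of its complement. Then $\partial D=D\cap K_0$, and $\bigcap_{\rho>0}D_\rho=D$ by compactness.

**1. For smooth $\varphi$ with bounded derivatives, there is a law in $\mathcal P(t,z)$ under which $M^\varphi$ is non-increasing.** Let $p\ne0$. By (2.1) and $\varepsilon_d\le1/4$, the map $\nu\mapsto\Gamma(z,\nu)^\top p/|\Gamma(z,\nu)^\top p|$ sends $\mathbb S$ into a closed cap smaller than a hemisphere. By Brouwer's theorem it has a fixed point, and there $\sigma(z,\nu)^\top p=0$.

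At each time of a grid, choose measurably a control that cancels $\sigma^\top D\varphi$, and keep it until the next time. As the mesh tends to zero, the martingale part of $\varphi(\cdot,Z)$ tends to zero in $L^2$. Any limit law has the required property.

**2. The function $\mathbf 1_{K_\rho}$ is a subsolution.** Only points of $K_\rho$ need checking. Suppose that $\mathbf 1_{K_\rho}-\varphi$ has a strict local maximum, equal to zero, at $(t,z)\in K_\rho$, and that $\max_\nu\mathcal L^\nu\varphi<0$ on a small closed cylinder around this point. For some $\eta>0$, we have $\varphi\ge1+\eta$ at the points of $K_\rho$ on the boundary of the cylinder.

Choose $(t',z')\notin D_\rho$ inside the cylinder with $\varphi(t',z')<1+\eta$. Under the law of Step 1 from this point, $\varphi(\cdot,Z)$ does not increase before the exit time. So the exit point is in $D_\rho$. Proposition 2.1 then gives $(t',z')\in D_\rho$, a contradiction.

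Step 1, applied to $\varphi=\langle\cdot-z\rangle$, also gives a law in $\mathcal P(t,z)$ with $|Z_T-z|\le C\sqrt{T-t}$ a.s. Hence

$$K_\rho(T)\cap\mathrm{int}(G_\rho)=\emptyset. \tag{6.12}$$

**3. For $\rho>0$, the sets $D$ and $K_\rho$ are disjoint at positive times.** Let $K$ be closed and such that $\mathbf 1_K$ is a subsolution. We claim that

$$(t,z)\in K,\ \ t<t'\le T\quad\Longrightarrow\quad\mathrm{dist}(z,K(t'))\le C\sqrt{t'-t}. \tag{6.13}$$

Indeed, take $C'$ large and then $\theta>0$ small. The maximum of $\mathbf 1_K(s,x)-\theta(\langle x-z\rangle-C'(s-t))$ over $[t,t']\times\mathbb R^d$ is attained at a point $(t',x)\in K$. Comparing with the value at $(t,z)$ gives $\langle x-z\rangle\le1+C'(t'-t)$.

Property (6.13) holds for $K_\rho$ by Step 2, and for $D$ by Step 1 of Section 6.6. Let $\delta(t):=\mathrm{dist}(D(t),K_\rho(t))$. Then $\delta(T)\ge\rho$ by (6.12), and

$$\delta(t)\ge\delta(t')-2C\sqrt{t'-t}\quad\text{for } t<t'. \tag{6.14}$$

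In particular $\delta>0$ near $T$. Suppose that $\delta>0$ on $(t_*,T]$. Theorem 3.2 applies on this interval to $u=\mathbf 1_D$ and $v=1-\mathbf 1_{K_\rho}$. It gives $\delta\ge\delta_0>0$ there, with $\delta_0$ independent of $t_*$. By (6.14), $t_*$ can then be decreased by a fixed amount. The claim follows by iteration.

**4. Absorption.** Let $(t_0,z_0)\in\partial D$ and $t_1\in(t_0,T]$. Let $u$ be the value function for the horizon $t_1$, the target $D(t_1)$ and the reward $\phi:=1\wedge\mathrm{dist}(\cdot,K_0(t_1))$. By Proposition 2.1, its domain is $D\cap\{t\le t_1\}$. Extended by zero, $u$ is a subsolution.

For $\rho>0$, set $v:=1-\mathbf 1_{K_\rho}$. Step 3 gives $u\le v$. Since $K_\rho\subset K_0$, we also have $u(t_1,x)-v(t_1,y)\le|x-y|^\alpha$. By Theorem 3.2,

$$u(t,x)\le C\,\mathrm{dist}(x,K_\rho(t))^\alpha,\quad\text{with } C\text{ independent of }\rho.$$

The point $(t_0,z_0)$ is a limit of points outside $D$, and each of these belongs to some $K_\rho$ with $\rho>0$. By (6.13), $u(t_0+h,x)\le C(|x-z_0|+\sqrt h)^\alpha$ for small $h>0$. Under an optimal law for $u$, we get

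$$u(t_0,z_0)\le\mathbb E[u(t_0+h,Z_{t_0+h})]\le Ch^{\alpha/2}.$$

Hence $u(t_0,z_0)=0$. This means that $(t_1,Z_{t_1})\in K_0$ a.s. under every admissible law from $(t_0,z_0)$. The first assertion of the theorem follows from the continuity of the paths and from (6.12) with $\rho=0$.

**5. The Dirichlet problem.** The function $V$ is continuous on $D$ by Theorem 3.1, and it is a viscosity subsolution in the interior by Section 6.6. It is a supersolution by Proposition 2.1 (3), applied to constant controls up to the exit from a small cylinder contained in $D$.

Uniqueness follows from the usual comparison principle for Bellman equations with bounded Lipschitz coefficients [8]. Subtracting a small multiple of the function $\psi_0$ of Section 6.2 localizes the maximum. Since the boundary values are attained pointwise, no regularity of the domain is involved. $\square$

## Appendix: Dynamic programming for relaxed controls

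We recall why Proposition 2.1 holds. The arguments are those of [9] and [21].

The moment bound follows by localization, applying the supermartingale property to $|\cdot-x|^2$ and $|\cdot-x|^4$. It implies tightness. Each $M^\varphi$ is a bounded continuous functional of the initial time and of the path, so the graph of $\mathcal P$ is closed.

The constraints are closed conditions. Hence the graph of admissible laws over a compact set is compact as well. This gives the remaining claims of (1), together with a Borel selection of optimal laws on $D$, see [21, Section 12.1].

Countably many test functions suffice to define $\mathcal P$. The supermartingale property is therefore preserved by regular conditioning and by concatenation at a stopping time, as in [21, Sections 1.2 and 6.1]. Conditioning an admissible law at $\tau$ gives, a.s., an admissible law from $(\tau,Z_\tau)$. This proves (2), since $D$ is closed and the paths are continuous. In the setting of (3), continue $Z$ after $\tau$ with the selected optimal law from $(\tau,Z_\tau)$. The resulting law is admissible and has reward $\mathbb E[V(\tau,Z_\tau)]$. $\square$
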